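\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\S{\mathbb S}
\def\K{\mathcal K}\def\tK{\widetilde{\mathcal K}}\def\cP{\mathcal P}
\def\1{\mathbf 1}\def\bc{\mathbf c}\def\bp{\mathbf p}\def\bq{\mathbf q}
\DeclareMathOperator{\Var}{Var}

\title{Fl RDT and the Gaussian critical window of the\\ negative spherical perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

We study how abruptly a spherical perceptron with $n$ weights stops storing random patterns. At threshold $\kappa=0$, the formula of Wendel and Cover shows that the number of stored patterns is asymptotically normal with variance $2n$. For $\kappa<0$ the problem is not convex. The \emph{location} of its transition was computed in \cite{St23} through fully lifted random duality theory (fl RDT), and rigorous variational formulas followed in \cite{OA1,OA2}. Here we determine its \emph{shape}. For every real $\kappa$, the number of stored Gaussian patterns is asymptotically normal with variance $\sigma^2(\kappa)n$. We show that $0<\sigma(\kappa)<\infty$ and express $\sigma$ through the last pair of lifting parameters. The proof identifies the fluctuation itself as an explicit sum over trees, which disappears when the patterns are centered. On the first level of lifting, the variance formula changes sign at the point $\kappa_c\approx-0.622$ where \cite{St23} saw partial lifting begin to help. The true window does not close there or anywhere else.

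\medskip\noindent{\bf Index Terms: Negative spherical perceptron; Fully lifted random duality theory; Critical window; Central limit theorem.}

\section{Introduction}

Let $g_1,g_2,\dots\in\R^n$ be independent standard normal patterns and let $\S$ be the unit sphere of $\R^n$. The number of patterns stored by the spherical perceptron with threshold $\kappa$ is
\[
M_n(\kappa)=\max\{m:\ \text{some }x\in\S\text{ has }g_i\cdot x\ge\kappa\text{ for all }i\le m\}.
\]
The earliest result about $M_n$ is also the most complete. Wendel \cite{We} and Cover \cite{Co} proved that $\P(M_n(0)\ge m)=\P(\mathrm{Bin}(m-1,\frac12)\le n-1)$. So the capacity is $2n$, and the transition follows a Gaussian curve of variance $2n$. Later work concentrated on the first of these two facts. Gardner \cite{Ga} predicted the limit of $M_n(\kappa)/n$, and her formula was proved for $\kappa\ge0$ in \cite{ST,St13a} with the help of convexity.

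\subsection{Negative spherical perceptron (NSP) --- how wide is the transition?}

For $\kappa<0$, Gardner's formula is only an upper bound. Stojnic lowered it by partial lifting \cite{St13b}, and the lowered bound is correct to leading order as $\kappa\to-\infty$ \cite{MZZ}. The replica method predicts full replica symmetry breaking at the transition \cite{FPSUZ}. The corresponding hierarchy of fully lifted duals was evaluated in \cite{St23}. Recently, \cite{OA1} proved a variational formula for the free energy, and \cite{OA2} proved a sharp threshold at $\kappa=-1$. These results locate $M_n$ to within $o(n)$. General concentration bounds for margins appear in \cite{Al}. Limit laws are known for \emph{symmetric} perceptrons \cite{SS,DGHL}. To our knowledge, neither a limit law nor the order of the window was known for the NSP.

Our question comes from a number in \cite{St23}. Partial lifting is found there to give no improvement for $\kappa\ge\kappa_c\approx-0.622$. As Section \ref{sec:prac} shows, $\kappa_c$ is the point where the first-level continuation of Cover's variance passes through zero and becomes negative. Does the window really collapse at $\kappa_c$? If it does not, which of the lifting parameters determine it?

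We prove that for every $\kappa$ there are deterministic $m_n=\alpha_c(\kappa)n+o(n)$ such that
\begin{equation}\label{eq:intro}
\frac{M_n(\kappa)-m_n}{\sqrt n}\Longrightarrow N(0,\sigma^2),\qquad
\sigma^2=\lim\frac{\alpha\Var\Psi(p,\sqrt p\,Z)-\frac12pq}{\Psi(0,0)^2}\in(0,\infty).
\end{equation}
Here $Z$ is standard normal, $\Psi$ is the single-pattern term of the lifted dual, and $(p,q)$ is the smallest solution of the stationarity equations for the last pair $(\bp_r,\bq_r)$ of \cite{St23}. The limit is taken along liftings that approach the optimum. Theorem \ref{thm:main} is the precise statement.

The closest earlier results are the central limit theorems for even mixed $p$-spin models in an external field \cite{CDP,CHL}. Their proofs use a two-replica interpolation bound that needs a convex covariance, and the NSP has none. We argue differently. The Hermite expansion of the optimal margin reduces to forests. Each forest coefficient is a correlation between the optimal $x$ and an explicit vector. These correlations are forced by the fact that the lifted bound is tight.

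Several tools are borrowed. One inequality is quoted from \cite{OA1}. The proof of Theorem \ref{thm:lift} adapts Mourrat's contact point argument \cite{Mo}, in the form given to it for perceptrons in \cite{OA1}. Iterated Gaussian conditioning is due to Bolthausen \cite{Bo}. The dominance of tree diagrams is familiar from the analysis of message passing \cite{BLM,JP}, and our estimate for cycles is a simple graph matrix bound \cite{AMP}. We do not claim the first-order threshold as new.

\section{Connecting the window to margins and lifting profiles}

Throughout, $G$ is the $m\times n$ matrix with rows $g_i$, and $m/n\to\alpha\in(0,\infty)$. We write $\bar g=G^T\1/m$ for the mean pattern, $\nabla_i$ for the gradient in $g_i$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Integrals over $\S$ use the uniform probability measure. The abbreviation ``w.o.p.'' means with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$.

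\subsection{Capacity $\longleftrightarrow$ margin connection}

The optimal margin is $\K_m=\K(G)=\max_{x\in\S}\min_{i\le m}g_i\cdot x$. Thus $M_n(\kappa)\ge m$ exactly when $\K_m\ge\kappa$. We first replace $\K$ by a function with a better Lipschitz constant. Put
\[
\tK(G)=\max_{x\in\S}\min_{y\in Y}y^TGx,\qquad Y=\{y\ge0:\ \1\cdot y=1,\ |y|\le L/\sqrt n\}.
\]

\begin{lemma}\label{lem:trunc}
If $L=L(\alpha)$ is large enough, then $\K(G)=\tK(G)$ w.o.p. The same holds for the centered matrix $G^\circ=G-\1\bar g^T$.
\end{lemma}

\begin{proof}
W.o.p., $\|G\|\le C\sqrt n$, and $|G^Ty|\ge\frac12\sqrt n|y|$ for all $y$ with at most $cn$ nonzero entries. Separating the $cn$ largest entries of a general $y$ from the rest gives the Kashin-type inequality
\begin{equation}\label{eq:kashin}
\sqrt n|y|\le2|G^Ty|+C_1\|y\|_1\qquad(y\in\R^m).
\end{equation}
The choice $y=\1/m$ shows that $\tK\le C_2$. For a large constant $A$, the first column $G_{\cdot1}$ satisfies $|(-A\1-G_{\cdot1})_+|\le\sqrt n/8$ w.o.p., and so $\tK\ge-A-L/8$. These constants do not depend on $L$.

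Let $x$ attain $\tK$. The inner minimizers form a compact convex set. By first-order optimality and separation, one of them satisfies $G^Ty=\tK x$. For large $L$, (\ref{eq:kashin}) gives $\sqrt n|y|<L$. So $y$ also minimizes over the whole simplex, and $\K\ge\tK$. The reverse inequality is trivial. For $G^\circ$, apply (\ref{eq:kashin}) to $y-\1/m$.
\end{proof}

Both $|\K|$ and $|\tK|$ are at most $\|G\|$, so the two can be interchanged in all moments up to exponentially small errors. The function $\tK$ is $L/\sqrt n$-Lipschitz for the operator norm. It is invariant under row permutations and under $G\mapsto GO$ with $O$ orthogonal. Replacing $G$ by $G+\1v^T$ adds $v\cdot x$ to the objective. Hence the maximizer $x_*$ of $\tK$ is almost surely unique, and
\begin{equation}\label{eq:grad}
\sum_{i=1}^m\nabla_i\tK=x_*.
\end{equation}

\subsection{Lifting parameters $\longleftrightarrow$ profiles connection}\label{sec:prof}

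For a nonnegative nondecreasing step function $\zeta$ on $[0,1]$ and a terminal function $\ell$, consider
\begin{equation}\label{eq:pde}
\partial_t\Psi+\tfrac12\Psi''=\tfrac12\zeta(t)(\Psi')^2,\qquad\Psi(1,\cdot)=\ell,\qquad\text{and put}\quad\mathsf T_\zeta\ell=\Psi(0,0).
\end{equation}
Primes denote derivatives in the space variable. Where $\zeta=c$ on $(s,t)$, the solution is $\Psi(s,z)=-c^{-1}\log\E e^{-c\Psi(t,z+\sqrt{t-s}Z)}$, read as an expectation if $c=0$. This recursion is monotone in $\ell$, and it preserves convexity by Pr\'ekopa's theorem.

A \emph{profile} is a positive, nonincreasing, concave, piecewise linear function $\chi$ on $[0,1]$. Its function $\Psi$ solves (\ref{eq:pde}) with $\zeta=\bc:=-d\chi/dt$ and $\ell(z)=(\kappa-z)_+^2/(2\chi(1))$. Each $\Psi(t,\cdot)$ is nonnegative, convex, nonincreasing and of at most quadratic growth. Define
\[
I(\chi)=\int_0^1\frac{dt}{\chi(t)},\qquad \cP_\alpha(\chi)=\alpha\Psi(0,0)-\frac{I(\chi)}2,\qquad
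\alpha(\chi)=\frac{I(\chi)}{2\Psi(0,0)},\qquad\alpha_c=\inf_\chi\alpha(\chi).
\]
Multiplying $\chi$ by a constant divides $\Psi$ and $I$ by that constant.

Profiles encode the closed form relations of \cite{St23}. Let $\chi$ have slope $-\bc_k$ on $(\bp_k,\bp_{k-1})$, with $\bp_1=1$ and $\bp_{r+1}=\bc_{r+1}=0$, and scale it so that $\int_0^1\chi^{-2}=1$. Set $\bq_k=\int_0^{\bp_k}\chi^{-2}$ and $2\gamma_{sq}=1/(2\gamma_{sq}^{(p)})=\chi(1)$. Integration by parts then turns the $r$-level dual $\bar\psi_{rd}$ of \cite{St23} into $\cP_\alpha(\chi)$. We use this dictionary only for interpretation.

Now put
\[
\Gamma(t)=\alpha\,\chi(t)^2\,\E\Psi'(t,\sqrt t\,Z)^2 .
\]
Call $\chi$ \emph{rooted at density $\alpha$} if $\Gamma(p)=p$ for some $p$ with $\chi(p)=\chi(0)$. We always take the smallest such $p$, and we set $q=p/\chi(0)^2$. The equation $\Gamma(p)=p$ is the stationarity condition for $(\bp_r,\bq_r)$. An \emph{optimal sequence} consists of profiles $\chi_j$, rooted at densities $\alpha_j$, such that $\alpha_j\to\alpha_c$ and $\alpha(\chi_j)\to\alpha_c$.

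\begin{lemma}\label{lem:opt}
We have $0<\alpha_c<\infty$, and optimal sequences exist. Normalize one by $\chi_j(0)=1$. Then $\cP_{\alpha_c}(\chi_j)\to0$ and $\liminf p_j>0$. Every subsequence has a further subsequence along which $\Psi_j(0,\cdot)$ converges locally uniformly, with all derivatives, to an entire function $\psi(z)=\sum_d\psi_dz^d/d!$. This limit satisfies $\psi_0>0$, $\psi_1<0$, and $\psi(z)\to0$ as $z\to+\infty$.
\end{lemma}

\begin{proof}
We first show that every profile satisfies
\begin{equation}\label{eq:tail}
2\Psi(0,z)\le\epsilon(z)I(\chi),\qquad\epsilon(z)=\big(\E(\kappa-z-Z)_+\big)^2+\P(Z<\kappa-z).
\end{equation}
Let $B$ be a Brownian motion and let $U_t$ be the martingale with $U_1=(\kappa-z-B_1)_+$. Then $dU_t=-P_t\,dB_t$, where $P_t$ is the conditional probability that $z+B_1<\kappa$. Put $v_t=U_0/\chi(0)+\int_0^tdU/\chi$ and $X_t=z+B_t+\int_0^t\bc v$. Integration by parts gives $X_1+\chi(1)v_1=z+B_1+U_1\ge\kappa$, so $\Psi(1,X_1)\le\chi(1)v_1^2/2$. By It\^o's formula, the drift of $\Psi(t,X_t)$ is at least $-\bc v_t^2/2$. Therefore
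\[
2\Psi(0,z)\le\chi(1)\E v_1^2+\int_0^1\bc\,\E v_t^2\,dt=\frac{U_0^2}{\chi(0)}+\int_0^1\frac{\E P_t^2}{\chi(t)}\,dt\le\epsilon(z)I(\chi).
\]
In particular $\alpha_c\ge1/\epsilon(0)>0$. A constant profile shows that $\alpha_c<\infty$.

Next take $\alpha=\alpha_c$, so that $\cP_\alpha\le0$ on all profiles. Let $\chi^t(s)=\chi(\max(s,t))$. Then
\[
\frac d{dt}\cP_\alpha(\chi^t)=\frac{\bc(t)}{2\chi(t)^2}\big(\Gamma(t)-t\big),\qquad \cP_\alpha(\chi^1)=\frac{\Gamma(1)-1}{2\chi(1)}\le0 .
\]
Since $\Gamma(0)>0$, the function $\Gamma(t)-t$ has a first zero $t$. The profile $\chi^t$ is rooted, and it satisfies $\cP_\alpha(\chi)\le\cP_\alpha(\chi^t)\le0$ and $I(\chi^t)\ge I(\chi)$. As $2\cP_\alpha/I=\alpha/\alpha(\chi)-1$, we get $\alpha(\chi^t)\le\alpha(\chi)$. So optimal sequences exist.

Fix a normalized optimal sequence and write $I_j=I(\chi_j)\ge1$. Choose $z_0>0$ with $\epsilon(z_0)\le1/(4\alpha_c)$. For large $j$ we have $\Psi_j(0,0)\ge I_j/(4\alpha_c)$ and $\Psi_j(0,z_0)\le I_j/(8\alpha_c)$. Convexity gives $-\Psi_j'(0,0)\ge I_j/(8\alpha_cz_0)$. On $[0,p_j]$, equation (\ref{eq:pde}) is the heat equation, so the Hermite expansion gives
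\begin{equation}\label{eq:Gam}
\Gamma_j(t)=\alpha_j\sum_{d\ge0}\Psi_j^{(d+1)}(0,0)^2\,\frac{t^d}{d!}\qquad(0\le t\le p_j).
\end{equation}
In particular $\alpha_j\Psi_j'(0,0)^2\le p_j\le1$. Hence $I_j$ is bounded, which gives $\cP_{\alpha_c}(\chi_j)\to0$, and $p_j$ is bounded below. Then (\ref{eq:Gam}) gives $|\Psi_j^{(d)}(0,0)|\le C^{d+1}\sqrt{d!}$. The remaining claims follow from this bound and (\ref{eq:tail}).
\end{proof}

From now on we fix a normalized optimal sequence along which $\Psi_j(0,\cdot)\to\psi$. We use the following result \cite[Theorem 1]{OA1}. For bounded continuous $f$,
\begin{equation}\label{eq:OA}
\lim_n\frac1n\E\log\int_\S e^{\sum_if(g_i\cdot x)}dx=\inf_\zeta\Big\{\alpha V_f(\zeta)+\frac12\int_0^1\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt\Big\}.
\end{equation}
The infimum is over nondecreasing $\zeta:[0,1]\to[0,1]$, and $V_f(\zeta)=\sup_v\E[f(B_1+\int\zeta v)-\frac12\int\zeta v^2]$ over adapted controls. The value $V_f$ is nondecreasing in $\zeta$. For step functions it equals $-\mathsf T_\zeta(-f)$.

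\begin{lemma}\label{lem:low}
If $m/n\to\alpha_c$ and $\eta>0$, then $\K_m\ge\kappa-\eta$ w.o.p.
\end{lemma}

\begin{proof}
Take $f=-\beta\ell$ with $\ell(z)=\min\{\frac12(\kappa-z)_+^2,1\}$. For a step function $\zeta$, let $\chi(t)=\beta^{-1}+\int_t^1\zeta$. Then $V_f(\zeta)\ge-\Psi(0,0)$. Since $\int_t^1\zeta\le1-t$, the second term in (\ref{eq:OA}) is at least $\frac12I(\chi)-\frac12\log(1+\beta)$. As $\cP_{\alpha_c}(\chi)\le0$, the sum is at least $-\frac12\log(1+\beta)$. Approximation from below extends this bound to every $\zeta$.

The Gibbs measure therefore satisfies $\limsup_n\E\langle\ell(g_1\cdot x)\rangle\le\log(1+\beta)/(2\alpha_c\beta)$. The Gibbs factor of $g_1$ is nondecreasing in $g_1\cdot x$, so Chebyshev's association inequality gives $\E\langle(\kappa-g_1\cdot x)_+^4\rangle\le\E(\kappa-Z)_+^4$. Letting $\beta\to\infty$, we obtain $\E\min_x|(\kappa\1-Gx)_+|^2=o(n)$. Finally, $\tK\ge\kappa-Ln^{-1/2}\min_x|(\kappa\1-Gx)_+|$. Gaussian concentration and Lemma \ref{lem:trunc} finish the proof.
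\end{proof}

\section{Variable thresholds through the lens of lifting}

Conditioning on part of $G$ leaves a perceptron with unequal thresholds. We need the lifted bound for such a perceptron, with a linear term added.

\begin{theorem}\label{thm:lift}
Let $\chi$ be a profile equal to $1$ on $[0,p]$. Fix $0\le t<p$ and $\varepsilon,C>0$. There is $\eta>0$ such that the following holds w.o.p., uniformly over deterministic $b,\theta\in\R^m$ with $\sum_i(b_i^4+\theta_i^4)\le Cn$. Every $x\in\R^n$ with $\big||x|^2-(1-t)\big|\le\eta$ and $|(\kappa\1-b-Gx)_+|\le\eta\sqrt n$ satisfies
\begin{equation}\label{eq:lift}
\theta\cdot Gx\ \ge\ \sum_{i=1}^m\Psi(t,b_i-\theta_i)-\frac{|\theta|^2}2-\frac n2\int_t^1\frac{ds}{\chi(s)}-\varepsilon n .
\end{equation}
\end{theorem}

Here uniformity means that the probability bound does not depend on $(b,\theta)$. The proof uses two standard facts, found in \cite[Chapter 2]{Pa} and \cite[Sections 2--3]{OA1}.
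\begin{itemize}
\item[(F1)] Let $(v_\omega)_{\omega\in\mathbb N^r}$ be a Ruelle cascade with parameters $\zeta_1<\dots<\zeta_r$. Let $X_\omega$ be a function of independent marks on the path to $\omega$. Given the root mark, the mean of $\log\sum_\omega v_\omega e^{X_\omega}$ is computed by the recursion $X_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lX_l}$, and its variance is $O(1)$. Two samples from the reweighted cascade satisfy $\P(\omega\wedge\omega'\ge l)=1-\zeta_l$.
\item[(F2)] Suppose the overlap arrays of random probability measures on $\S$ converge in law, and the limit satisfies the Ghirlanda--Guerra identities. Then the limiting overlap lies in $[0,1]$. Let $\mu$ be its distribution function and $g$ a new pattern. Then $-\E\log\langle e^{-\ell(g\cdot x)}\rangle\to\lim_k\mathsf T_{\mu_k}\ell$ for any step distribution functions $\mu_k\to\mu$. This extends from bounded to Lipschitz $\ell$ by truncation, since $e^{|\ell(Z)|}$ has all moments.
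\end{itemize}

\begin{proof}
\emph{Step 1: positive temperature.} Let $\zeta$ be the distribution function of masses $w_0,\dots,w_r>0$ at points $0<t_0<\dots<t_r<1$. Put $\zeta_l=\sum_{k<l}w_k$ and $\lambda(s)=\int_s^1\zeta$, and assume $\zeta_r\le\frac12$. Let $\ell_1,\dots,\ell_m$ be taken from a fixed finite family of Lipschitz functions. We claim that
\begin{equation}\label{eq:pos}
\frac1n\E\log\int_\S e^{-\sum_i\ell_i(g_i\cdot x)}dx\le-\bar T+J+o(1),\qquad
\bar T=\frac1n\sum_i\mathsf T_\zeta\ell_i,\quad J=1+\frac12\int_0^{t_r}\frac{ds}{\lambda(s)}.
\end{equation}

Let $\mathcal H_s(x)$ be the total loss when each $\ell_i$ is applied to Poisson$(s)$ many independent patterns. Attach standard normal vectors $h$ to the vertices of the cascade, and put $h^\omega=\sum_{l=0}^r\sqrt{\pi_l}\,h_{\omega|l}$. Let $H_k$ be independent centered Gaussian processes with covariance $(x\cdot x')^k$. For $s\in[0,1]$, $\pi\in\R_+^{r+1}$ and $\xi\in[0,2]^{\mathbb N}$, define
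\[
F(s,\pi,\xi)=\frac1n\E\log\sum_\omega v_\omega\int_\S\exp\Big(-\mathcal H_s(x)+\sqrt n\,h^\omega\cdot x+n^{2/5}\sum_{k\ge1}2^{-k}\xi_kH_k(x)\Big)dx .
\]
The last term changes $F$ by $O(n^{-1/5})$. Each pattern changes $nF$ by $O(1)$. So the left side of (\ref{eq:pos}) is $F(1,0,\1)+o(1)$.

We first bound $F$ at $s=0$. Put $\rho_l=1-\sum_{k\ge l}w_kt_k=\lambda(t_l)+\zeta_lt_l$. Let $b_0=1/\lambda(0)$, $b_l=b_{l-1}+\zeta_l\pi_l$, $y_l=b_l\lambda(t_l)$ and $\phi(y)=y-1-\log y$. The inequality $2\sqrt n\,h\cdot x\le nb_r+|h|^2/b_r$ and (F1) give
\[
2F(0,\pi,0)\le b_r+\frac{\pi_0}{b_0}+\sum_{l=1}^r\frac1{\zeta_l}\log\frac{b_l}{b_{l-1}}
=\sum_{l=0}^r\rho_l\pi_l+\int_0^{t_r}\frac{ds}\lambda+y_r-\sum_{l=1}^r\frac{\phi(y_l)-\phi(y_{l-1})}{\zeta_l}.
\]
The equality uses $\rho_l\pi_l=(y_l-y_{l-1})/\zeta_l+t_lb_l-t_{l-1}b_{l-1}$ for $l\ge1$. Since $\phi\ge0=\phi(y_0)$, summation by parts bounds the last sum below by $2\phi(y_r)$. Also $y-2\phi(y)<2$. Hence
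\begin{equation}\label{eq:init}
F(0,\pi,0)\le\tfrac12\sum_l\rho_l\pi_l+J\qquad\text{for all }\pi.
\end{equation}

Fix $\delta>0$ and maximize
\[
\Theta(s,\pi,\xi)=F(s,\pi,\xi)-\tfrac12\sum_l\rho_l\pi_l+s(\bar T-\delta)-\sum_k2^{-k}(\xi_k-1)^2 .
\]
Applying (\ref{eq:init}) with all $t_l$ slightly increased shows that $\Theta\le C'-c\sum_l\pi_l$. So the maximum is attained, at a point $\pi$ that stays bounded as $n$ grows. At this point $\xi_k\to1$ for each $k$. We show that $s=0$ there for large $n$.

The function $F$ is convex in $\xi_k$. By maximality, it exceeds its tangent line by at most $u^2$ at distance $u\le\frac12$. The log-partition function has variance $O(n)$, by (F1) and the Poisson and Gaussian Poincar\'e inequalities. The curvature bound gives $\E\langle|H_k-\langle H_k\rangle|\rangle=O(n^{1/10})$. Difference quotients with $u=n^{-1/4}$ give $\E|\langle H_k\rangle-\E\langle H_k\rangle|=O(n^{7/20})$. Both are $o(n^{2/5})$. Gaussian integration by parts then yields the Ghirlanda--Guerra identities for every subsequential limit of the array of overlaps $R=x\cdot x'$. Let $\mu$ be the limiting distribution function of $R$.

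The conditions $\partial_{\pi_l}\Theta\le0$ read $\E\langle R\,\1\{\omega\wedge\omega'\ge l\}\rangle\ge\sum_{k\ge l}w_kt_k$. Together with (F1), they give $\E\langle(R-u)_+\rangle\ge\sum_kw_k(t_k-u)_+$ for all $u\in[0,1]$. In the limit,
\[
\int_u^1(\zeta-\mu)\ge0\qquad(0\le u\le1).
\]
This implies $\lim_k\mathsf T_{\mu_k}\ell\ge\mathsf T_\zeta\ell$. To see it, take step approximations $\mu_k\le\mu$, smooth $\ell$, and move along the segment from $\zeta$ to $\mu_k$. Linearizing (\ref{eq:pde}) shows that the derivative of $\mathsf T\ell$ is $\frac12\int_0^1(\zeta-\mu_k)(u)\,\E\Psi'(u,X_u)^2du$. Here $X$ is the diffusion associated with the linearized equation, and $\Psi'(u,X_u)$ is a martingale. Its second moment is nonnegative and nondecreasing, so the derivative is nonnegative.

By (F2), $\partial_sF=\frac1n\sum_i\E\log\langle e^{-\ell_i(g\cdot x)}\rangle\le-\bar T+o(1)$. Thus $\partial_s\Theta<0$ at the maximizer, which forces $s=0$. Now (\ref{eq:init}) gives $\Theta(1,0,\1)\le J+o(1)$. Letting $\delta\to0$ proves (\ref{eq:pos}).

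\emph{Step 2: zero temperature.} Put $\tau=1-t$ and apply (\ref{eq:pos}) to the losses $\beta\ell_i(\sqrt\tau\,\cdot)$. Take $\zeta(s)=\bc(t+\tau s)/\beta$ for $s<1-\chi(1)/(\beta\tau)$, and $\zeta=1$ afterwards. As $\beta\to\infty$, we have $\beta\tau\lambda(s)\to\chi(t+\tau s)$ uniformly. By Laplace's method, the step of the recursion with $\zeta=1$, divided by $\beta$, converges uniformly to
\[
\hat\ell_i(z)=\min_w\Big\{\ell_i(w)+\frac{(w-z)^2}{2\chi(1)}\Big\}.
\]
Integrating over a cap of radius $1/\beta$ around a minimizer shows that the left side of (\ref{eq:pos}) is at least $-\frac\beta n\E\min\sum_i\ell_i-O(\log\beta)$. Divide by $\beta$, let $n\to\infty$ and then $\beta\to\infty$, and use Gaussian concentration. We find that w.o.p.
\begin{equation}\label{eq:zero}
\min_{|x|^2=1-t}\sum_i\ell_i(g_i\cdot x)\ge\sum_i\Psi_i(t,0)-\frac n2\int_t^1\frac{ds}\chi-\frac{\varepsilon n}4,
\end{equation}
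where $\Psi_i$ solves (\ref{eq:pde}) with coefficient $\bc$ and terminal function $\hat\ell_i$.

\emph{Step 3: hard constraints.} Let $\Psi^A$ be the solution associated in this way with the loss $A(\kappa-w)_+$. As $A\to\infty$, it increases to $\Psi$ locally uniformly. By the fourth moment bound, one $A$ gives $\sum_i(\Psi-\Psi^A)(t,b_i-\theta_i)\le\varepsilon n/4$ for all admissible $b,\theta$. For $\ell_i(w)=A(\kappa-b_i-w)_++\theta_iw$, direct substitution shows that
\[
\Psi_i(s,z)=\theta_iz-\tfrac12\chi(s)\theta_i^2+\Psi^A\big(s,b_i+z-\chi(s)\theta_i\big).
\]
Round the pairs $(b_i,\theta_i)$ to a fixed finite grid, so that (\ref{eq:zero}) applies. The rounding error can be made an arbitrarily small multiple of $\sqrt n$ in Euclidean norm. On the event $\|G\|\le C'\sqrt n$, it then changes (\ref{eq:zero}) by at most $\varepsilon n/4$. For small $\eta$, the penalty terms and the rescaling of $x$ to $|x|^2=1-t$ together cost at most $\varepsilon n/4$.
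\end{proof}

\begin{corollary}\label{cor:first}
(i) If $\alpha>\alpha_c$, there is $\eta>0$ such that $\K_m<\kappa-\eta$ w.o.p.

(ii) If $\alpha=\alpha_c$, there is $\eta>0$ such that, w.o.p., every $x\in\S$ with $Gx\ge(\kappa-\eta)\1$ satisfies $\bar g\cdot x\ge|\psi_1|/2$.
\end{corollary}

\begin{proof}
Use $\chi_j$ with $j$ large, and take $t=0$, $b=0$. For (i), take $\theta=0$ and note that $\cP_\alpha(\chi_j)>0$. For (ii), take $\theta=s\1$ with $s=|\psi_1|/2$. By convexity, (\ref{eq:lift}) gives $\bar g\cdot x\ge-\Psi_j'(0,0)-s/2-(|\cP_{\alpha_c}(\chi_j)|+2\varepsilon)/(\alpha s)$ for large $n$.
\end{proof}

\section{Determining the window}

In this section $m/n\to\alpha=\alpha_c$, except where we locate $m_n$ in the last proof.

\subsection{Tree correlations of the optimal perceptron}

Fix a rooted tree and number its vertices so that children precede their parents. Write $l\prec k$ if $l$ is a child of $k$, and let $d_k$ be the number of children of $k$. Assign to the vertices disjoint sets of rows $J_k$, each of size $N=\lfloor\delta n\rfloor$. Let $\nabla^*=g-\nabla$ be the adjoint of the gradient in a standard normal variable $g\in\R^n$. Define recursively
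\begin{equation}\label{eq:msg}
W_k(g)=\prod_{l\prec k}(v_l\cdot\nabla^*)\,1,\qquad v_k=\frac1N\sum_{i\in J_k}\big(g_iW_k(g_i)-\nabla W_k(g_i)\big).
\end{equation}
Thus $W_k$ is the Wick product of the variables $g\cdot v_l$, and $W_k=1$ at a leaf.

\begin{theorem}\label{thm:corr}
If $\delta$ is small enough, depending on the tree, then $x_*\cdot v_{\rm root}\to\prod_k(-\psi_{d_k+1})$ in $L^2$.
\end{theorem}

\begin{proof}
Define $a_k=-\sqrt\delta\,\psi_{d_k+1}\prod_{l\prec k}a_l$. Choose $\delta$ so small that $\sum_ka_k^2<\liminf p_j$.

\emph{Geometry of the vectors.} Let $V_k$ be the span of $v_1,\dots,v_k$, with Gram--Schmidt basis $\hat v_1,\dots,\hat v_k$. Let $w_k\in\R^m$ have entries $W_k(g_i)$ on $J_k$ and zero elsewhere, and put $u_k=\sqrt n\,w_k/|w_k|$. The $u_k$ are orthogonal, and we let $U_k$ be the span of $u_1,\dots,u_k$. Since $\nabla W_k\in V_{k-1}$, we have $G^TU_k\subset V_k$, and $\hat v_k$ is the direction of $P_{V_{k-1}}^\perp G^Tu_k$.

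Reveal $G^Tu_1,G\hat v_1,G^Tu_2,G\hat v_2,\dots$ in this order. Each vector to which $G$ or $G^T$ is applied is determined by the earlier answers. After $k$ rounds, the restriction of $G$ to $V_k^\perp$ is conditionally a standard Gaussian map into $U_k^\perp$. It follows that
\begin{equation}\label{eq:cond}
|P^\perp_{V_{k-1}}G^Tu_k|=n+O_\P(\sqrt n),\qquad |G\hat v_k-u_k-z_k|=O_\P(1).
\end{equation}
Here $z_1,z_2,\dots$ are independent standard normal vectors in $\R^m$. The vector $z_k$ is $P_{U_k}^\perp G\hat v_k$ completed by auxiliary noise in $U_k$, which we also reveal.

Given $v_1,\dots,v_{k-1}$, the vector $v_k$ is an average of $N$ independent centered terms. Hence $\E|v_k|^2=O(1)$ and $|P_{V_{k-1}}v_k|=O_\P(n^{-1/2})$. So the $v_l$ are asymptotically orthogonal, and the Wick corrections in $W_k$ vanish in the limit. By induction, the law of large numbers and (\ref{eq:cond}),
\begin{equation}\label{eq:norms}
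|v_k|=\delta^{-1/2}\prod_{l\prec k}|v_l|+o_\P(1),\qquad
\Big|u_k-\delta^{-1/2}\1_{J_k}\prod_{l\prec k}z_l\Big|=o_\P(\sqrt n).
\end{equation}
The last product is taken entrywise. Also $\sum_iu_{k,i}^4=O_\P(n)$.

\emph{Correlations.} We prove by induction that $x_*\cdot\hat v_k\to a_k$ in probability. Assume this for all $l<k$, and put
\[
t=\sum_{l<k}a_l^2,\qquad z=\sum_{l<k}a_lz_l,\qquad u=\sum_{l<k}a_lu_l,\qquad x'=P_{V_{k-1}}^\perp x_* .
\]
Then $|x'|^2\to1-t$ and $|Gx_*-z-u-Gx'|=o_\P(\sqrt n)$. Lemmas \ref{lem:trunc} and \ref{lem:low} give $|(\kappa\1-z-u-Gx')_+|=o_\P(\sqrt n)$.

Condition on the first $k-1$ rounds. Complete $G|_{V_{k-1}^\perp}$ to a standard Gaussian map into $\R^m$ by adding independent noise in $U_{k-1}$. This changes $Gx'$ by $O_\P(1)$. Apply Theorem \ref{thm:lift} to the completed map, with profile $\chi_j$ and
\[
b=z+u,\qquad\theta=u-su_k,\qquad s\in\R\text{ fixed}.
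\]
We have $b-\theta=z+su_k$ and $|\theta|^2=n(t+s^2)$. Moreover $u\cdot Gx'=0$, and $u_k\cdot Gx'=n(x_*\cdot\hat v_k+o_\P(1))$ by (\ref{eq:cond}). Since $\chi_j=1$ on $[0,t]$ and $\Psi_j(t,\cdot)$ is convex, (\ref{eq:lift}) gives
\[
-s\,x_*\cdot\hat v_k\ge\frac1n\sum_i\Psi_j(t,z_{(i)})-\frac{I(\chi_j)}2+\frac sn\sum_iu_{k,i}\Psi_j'(t,z_{(i)})-\frac{s^2}2-o_\P(1),
\]
where $z_{(i)}$ are the entries of $z$.

These entries are independent $N(0,t)$ variables, and $\Psi_j$ solves the heat equation on $[0,t]$. So the first two terms on the right converge to $\cP_{\alpha_c}(\chi_j)$. By (\ref{eq:norms}) and Gaussian integration by parts, the third converges to $s\sqrt\delta\,\Psi_j^{(d_k+1)}(0,0)\prod_{l\prec k}a_l$. Using both signs of $s$, we get for every $s>0$
\[
\Big|x_*\cdot\hat v_k+\sqrt\delta\,\Psi_j^{(d_k+1)}(0,0)\prod_{l\prec k}a_l\Big|\le\frac{|\cP_{\alpha_c}(\chi_j)|}s+\frac s2+o_\P(1).
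\]
Let $j\to\infty$ and then $s\to0$. This completes the induction.

With (\ref{eq:norms}), we obtain the theorem in probability. The $v_k$ are polynomials of bounded degree with $\E|v_k|^2=O(1)$. Hypercontractivity therefore upgrades the convergence to $L^2$.
\end{proof}

\subsection{Fluctuations of the margin}

Let $T$ be a tree whose vertices are distinct rows, with $e(T)\ge1$ edges. Put
\[
h_T(G)=\sum_{\iota}\ \prod_{\{i,i'\}\in T}G_{i,\iota(ii')}\,G_{i',\iota(ii')},
\]
where $\iota$ runs over the injective assignments of columns to the edges of $T$.

\begin{theorem}\label{thm:tree}
The margin has the expansion
\begin{equation}\label{eq:exp}
\K_m-\E\K_m=\frac1{m|\psi_1|}\sum_{e(T)\le D}\frac{h_T(G)}{n^{e(T)}}\prod_{i\in T}(-\psi_{\deg i})+R_D,\qquad
\limsup_nn\,\E R_D^2\le\frac{L^2}{2D}.
\end{equation}
Consequently $\sqrt n(\K_m-\E\K_m)\Rightarrow N\big(0,\Sigma/(\alpha\psi_1)^2\big)$, where
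\begin{equation}\label{eq:Sigma}
\Sigma=\lim_j\Big[\alpha_j\Var\Psi_j(p_j,\sqrt{p_j}\,Z)-\tfrac12p_j^2\Big]\in(0,\infty).
\end{equation}
For centered patterns, in contrast, $n\Var\K(G^\circ)\to0$.
\end{theorem}

\begin{proof}
Expand $f=\sqrt n\,\tK$ in Hermite polynomials. A multi-index is a bipartite multigraph $A$ on rows and columns, without isolated vertices. Let $\nu=\nu(A)$ be its number of vertices. The coefficient $\hat f(A)=\E\prod_{(i,j)\in A}\partial_{ij}f$, defined through integration by parts, depends only on the isomorphism type of $A$. This type contributes an amount of order $n^\nu\hat f(A)^2$ to $\Var f$. Since $\E|\nabla f|^2\le L^2$, all degrees above $2D$ together contribute at most $L^2/(2D)$, and
\begin{equation}\label{eq:pars}
\hat f(A)=O(n^{-\nu/2}).
\end{equation}
Call a type \emph{negligible} if $\hat f(A)=o(n^{-\nu/2})$. There are finitely many types of each degree.

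\emph{Columns of degree other than two.} Fix the row indices of a derivative. The resulting tensor in the column indices is invariant under the orthogonal group. By Weyl's theorem it is a linear combination of pairings. So $\hat f(A)$ is the sum of $\hat f(A')$ over the ways of splitting every column of $A$ into columns of degree two. If some column has degree other than two, this sum is empty or each $A'$ has more vertices than $A$. By (\ref{eq:pars}), $A$ is negligible.

\emph{Cycles.} Suppose that an edge $(a,b)$ of $A$ lies on a cycle, where a double edge counts as a cycle. Let $A^-$ be $A$ with this edge removed. Assign to the vertices disjoint blocks of rows or columns, each of size $N\asymp n$. Let $Q_{ij}$ be the sum of the Hermite monomials of $A^-$ over all labelings from these blocks with $a\mapsto i$ and $b\mapsto j$. The Lipschitz property gives
\[
N^\nu|\hat f(A)|=|\E\langle\nabla f,Q\rangle|\le L\,\E\|Q\|\le L\big(\E\operatorname{tr}(QQ^T)^2\big)^{1/4}.
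\]
The trace is a sum over four labelings. Their labels agree in the pairs $\{1,2\},\{3,4\}$ at $b$, and in the pairs $\{2,3\},\{4,1\}$ at $a$. A term has nonzero mean only if every matrix entry in it occurs in at least two labelings. In that case the four labels of each vertex are all equal or form two pairs. Moreover, adjacent vertices that both form two pairs must use the same pairing. Since $a$ and $b$ are connected in $A^-$, some vertex has all its labels equal. So there are $O(N^{2\nu-1})$ nonzero terms, and $\hat f(A)=O(n^{-\nu/2-1/4})$.

\emph{Forests.} Every remaining type comes from a forest on $k$ rows with $e$ edges, by placing one column on each edge. Thus $\nu=k+e$. Choose a leaf $o$ of the forest, and assign disjoint blocks of $N=\lfloor\delta n\rfloor$ rows to the other vertices. Consider
\[
S=\sum\E\prod_{\{a,b\}\text{ edge}}(\nabla_{i_a}\cdot\nabla_{i_b})f,
\]
where $i_o$ runs over \emph{all} rows and every other $i_a$ runs over its block. Expand the inner products into sums over columns. By (\ref{eq:pars}), the labelings with a repeated row or column contribute $O(n^{(\nu-1)/2})$. Hence
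\[
S=mN^{k-1}n^e\hat f(A)+O(n^{(\nu-1)/2}).
\]
Now integrate by parts in all derivatives except $\nabla_{i_o}$, and use (\ref{eq:grad}). This gives
\[
S=\sqrt n\,N^{k-1}\,\E\big[(x_*\cdot v)\,\Xi\big].
\]
Here $v$ is the vector (\ref{eq:msg}) for the component of $o$, with $o$ removed and its neighbor as the root. The factor $\Xi$ is the product, over the other components, of the block averages of $\prod(\nabla^*_{i_a}\cdot\nabla^*_{i_b})1$. These averages are independent and centered. Each has variance $O(1/n)$, because a tree has one more vertex than it has edges. If the forest has $c=k-e$ components, we obtain
\[
n^{\nu/2}\hat f(A)=\frac nm\,\E\big[(x_*\cdot v)\,n^{(c-1)/2}\,\Xi\big]+o(1).
\]
For $c\ge2$, the variable $n^{(c-1)/2}\Xi$ is centered and bounded in $L^2$. Theorem \ref{thm:corr} then shows that $A$ is negligible. For $c=1$ it gives
\begin{equation}\label{eq:coef}
n^{\nu/2}\hat f(A)\to\frac1{\alpha|\psi_1|}\prod_a(-\psi_{\deg a}),
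\end{equation}
with the product over all $k$ vertices of the tree. This proves (\ref{eq:exp}).

The function $\sqrt n\,\tK(G^\circ)$ has the same symmetries and the same Lipschitz bound. For it, $\sum_i\nabla_i$ vanishes, so $S=0$ and every type is negligible. This proves the last claim of the theorem.

\emph{The limit law.} The normalized sums over finitely many tree types are jointly asymptotically normal, by the method of moments. Indeed, in a mixed moment every matrix entry, and hence every vertex, must be covered by at least two copies. To leading order each vertex is covered exactly twice. Connectedness then forces the copies to coincide in pairs, which is Wick's rule.

A tree type $T$ with $k$ vertices contains $(1+o(1))m^kn^{k-1}/|\mathrm{Aut}\,T|$ monomials. Letting $D\to\infty$ in (\ref{eq:exp}), we obtain the normal limit with
\[
\Sigma=\sum_T\mathsf w(T),\qquad\mathsf w(T)=\frac1{|\mathrm{Aut}\,T|}\prod_{a\in T}\alpha\psi_{\deg a}^2 .
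\]
The sum is over types with at least one edge. The single edge gives $\Sigma\ge\alpha^2\psi_1^4/2>0$.

\emph{Summing the trees.} Define $\mathsf w_j$ in the same way from $\alpha_j$ and $\Psi_j^{(d)}(0,0)$. Consider rooted trees whose root carries one extra half-edge, counted in its degree. By (\ref{eq:Gam}), the total weight $Q_h$ of those with at most $h$ generations satisfies $Q_0=0$ and $Q_{h+1}=\Gamma_j(Q_h)$. So $Q_h$ increases to the smallest fixed point $p_j$. Marking a vertex or an edge of $T$ therefore gives
\[
\sum_T(e(T)+1)\,\mathsf w_j(T)=\alpha_j\sum_{d\ge1}\Psi_j^{(d)}(0,0)^2\frac{p_j^d}{d!}=\alpha_j\Var\Psi_j(p_j,\sqrt{p_j}Z),\qquad
\sum_Te(T)\,\mathsf w_j(T)=\frac{p_j^2}2 .
\]
The difference of these sums is the bracket in (\ref{eq:Sigma}). The second identity shows that the trees with more than $D$ edges have total weight at most $1/(2D)$, uniformly in $j$. Since $\mathsf w_j(T)\to\mathsf w(T)$ for each $T$, (\ref{eq:Sigma}) follows.
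\end{proof}

\subsection{The cost of one more pattern}

To pass from margins to capacities, we need the change of $\E\K_m$ over $\sqrt n$ patterns. A first-order formula does not control so short a range. We compare a new pattern with a shifted one that is almost certainly satisfied.

\begin{theorem}\label{thm:slope}
We have $n\,\E(\K_m-\K_{m+1})\to\psi_0/(\alpha|\psi_1|)$.
\end{theorem}

\begin{proof}
Let $g=g_{m+1}$, and let $\bar g$ be the mean of the first $m$ patterns. For fixed $\Lambda\ge0$, let $\K^\Lambda$ be the margin of $g_1,\dots,g_m,g+\Lambda\bar g$. Put $\Delta(\Lambda)=\E(\K_m-\K^\Lambda)\ge0$. The shift has a likelihood ratio with second moment $\E e^{\Lambda^2|\bar g|^2}=O(1)$. So Lemmas \ref{lem:trunc} and \ref{lem:low} also hold for the shifted matrix.

\emph{The effect of the shift.} With $\tK$ defined on $m+1$ rows,
\[
\Delta(0)-\Delta(\Lambda)=\sum_{d\ge1}\frac{\Lambda^d}{d!}\,\E(\bar g\cdot\nabla_{m+1})^d\tK+o(1/n).
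\]
By exchangeability, $\E|\nabla_{m+1}\tK|^2=O(n^{-2})$. Integrating by parts $d-1$ times bounds the $d$th expectation by $Cn^{-1}(d!\,\E|\bar g|^{2d})^{1/2}$. Also $\E|\bar g|^{2d}\le((n+2d)/m)^d$. So, after multiplication by $n$, we may pass to the limit term by term.

For fixed $d$, integrate by parts in $\bar g$. Each factor $\bar g$ either becomes $m^{-1}\sum_{i\le m}\nabla_i$ or is contracted with another such factor, which produces $m^{-1}\nabla_{m+1}\cdot\nabla_{m+1}$. By (\ref{eq:pars}), the terms with a contraction or a repeated label contribute $O(n^{-3/2})$. What remains is the star with $d$ leaves, and (\ref{eq:coef}) gives $n\,\E(\bar g\cdot\nabla_{m+1})^d\tK\to-\psi_d|\psi_1|^{d-1}/\alpha$. Therefore
\begin{equation}\label{eq:shift}
n\big(\Delta(0)-\Delta(\Lambda)\big)\to\frac{\psi_0-\psi(|\psi_1|\Lambda)}{\alpha|\psi_1|}.
\end{equation}

\emph{A large shift makes the pattern harmless.} Condition on the first $m$ patterns. Assume that the event of Corollary \ref{cor:first}(ii) holds and that $\K_m\le|\bar g|\le C$. Both hold w.o.p. For $\kappa-\eta\le b\le\K_m$, let
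\[
A_b=\{x\in\S:Gx\ge b\1\},\qquad E(s)=\Big\{g:\max_{x\in A_b}g\cdot x<s\Big\}.
\]
Then $\{\K^0<b\}=E(b)$ and $\{\K^\Lambda<b\}\subset E(b-\lambda)$, where $\lambda=|\psi_1|\Lambda/2$.

Fix $x_0\in A_b$. Translation by $\lambda x_0$ maps $E(b-\lambda)$ into $E(b)$. On $E(b-\lambda)$ we have $g\cdot x_0<b-\lambda$. Comparing Gaussian densities gives
\[
\P_g\big(E(b-\lambda)\big)\le e^{C\lambda-\lambda^2/2}\,\P_g\big(E(b)\big).
\]
Integrate over $b$. The range $b<\kappa-\eta$ contributes an exponentially small amount by Lemma \ref{lem:low}. We obtain
\[
0\le\Delta(\Lambda)\le e^{C\lambda-\lambda^2/2}\Delta(0)+o(1/n).
\]
Combine this with (\ref{eq:shift}) and let $\Lambda\to\infty$, using $\psi(+\infty)=0$.
\end{proof}

\subsection{The capacity window}

We can now assemble the main result.

\begin{theorem}\label{thm:main}
Let $\kappa\in\R$ and $m_n=\max\{m:\E\K_m\ge\kappa\}$. Then $m_n/n\to\alpha_c(\kappa)$ and
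\[
\frac{M_n(\kappa)-m_n}{\sqrt n}\Longrightarrow N\big(0,\sigma^2(\kappa)\big),\qquad0<\sigma(\kappa)<\infty .
\]
Along every optimal sequence, with $q_j=p_j/\chi_j(0)^2$,
\begin{equation}\label{eq:sigma}
\sigma^2(\kappa)=\lim_j\frac{\alpha_j\Var\Psi_j(p_j,\sqrt{p_j}\,Z)-\frac12p_jq_j}{\Psi_j(0,0)^2}.
\end{equation}
\end{theorem}

\begin{proof}
The mean $\E\K_m$ is nonincreasing in $m$, so Corollary \ref{cor:first}(i) gives $\limsup m_n/n\le\alpha_c$. Theorem \ref{thm:slope} holds along every sequence with $m/n\to\alpha_c$. Hence there are $c,\eta>0$ such that $\E(\K_m-\K_{m+1})\ge c/n$ whenever $|m/n-\alpha_c|\le\eta$ and $n$ is large. Together with Lemma \ref{lem:low}, this gives $\liminf m_n/n\ge\alpha_c$.

Let $m=\lceil m_n+s\sqrt n\rceil$. By Theorem \ref{thm:slope}, $\E\K_{m_n}=\kappa+O(1/n)$ and
\[
\sqrt n\,(\E\K_m-\kappa)\to-\frac{s\,\psi_0}{\alpha_c|\psi_1|}.
\]
Theorem \ref{thm:tree} then gives
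\[
\P(M_n\ge m)=\P(\K_m\ge\kappa)\to\P\big(Z\ge s\,\psi_0/\sqrt\Sigma\big).
\]
So $\sigma^2=\Sigma/\psi_0^2$. This is (\ref{eq:sigma}) along the subsequence fixed after Lemma \ref{lem:opt}. The ratio in (\ref{eq:sigma}) does not change when $\chi_j$ is rescaled, and the law of $M_n-m_n$ does not depend on any of our choices. Hence the whole sequence converges.
\end{proof}

\begin{corollary}
Fix $\varepsilon,s>0$. There is $D$ such that the following holds for all large $n$ and all $m$ with $|m-m_n|\le s\sqrt n$. The sign of a polynomial of degree $2D$ in $G$ decides, with probability at least $1-\varepsilon$, whether the $m$ patterns can be stored.
\end{corollary}

\begin{proof}
Take $\E\K_m-\kappa$ plus the sum in (\ref{eq:exp}). The limit law of the margin has no atom, so the remainder rarely changes the sign.
\end{proof}

\section{Practical realization}\label{sec:prac}

\subsection{$r=1$ -- first level of lifting}

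Take $\chi\equiv1$ and $p=q=1$. With $Y=(\kappa-Z)_+$ and $\alpha=1/\E Y^2$, the ratio in (\ref{eq:sigma}) becomes
\[
\sigma_{(1)}^2(\kappa)=\alpha^2\big(\alpha\Var Y^2-2\big).
\]
For $\kappa\ge0$, the constant profile is optimal by \cite{ST,St13a}. The function $\Gamma$ is strictly convex and $\Gamma'(1)=\alpha\P(Z<\kappa)\le1$, so $p=1$ is its smallest fixed point. Thus $\sigma^2=\sigma_{(1)}^2$ for $\kappa\ge0$. At $\kappa=0$ this is $4(\frac52-2)=2$, the value of Wendel and Cover.

For any $\kappa$, the derivative of the partially lifted dual of \cite{St23} in $\bc_2$, taken at $\bc_2=0$ and at the first-level capacity, is
\[
\frac14-\frac\alpha8\Var Y^2=-\frac{\sigma_{(1)}^2(\kappa)}{8\alpha^2}.
\]
So a small partial lifting lowers the capacity bound to first order exactly when the first-level variance is negative. The equation $\Var Y^2=2\E Y^2$ has the numerical root $-0.622$, which is the $\kappa_c$ of \cite{St23}. By Theorem \ref{thm:main}, the sign change belongs to the first level only. The true variance is positive at every $\kappa$.

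\subsection{$r=2$ -- second level of lifting}

Here $\Psi(\bp_2,\cdot)$ is the explicit function $-\bc_2^{-1}\log f_{(zt)}^{(2,f)}$ of \cite{St23}, so the ratio in (\ref{eq:sigma}) needs only one-dimensional integrals. Table \ref{tab} evaluates it at $(p,q)=(\bp_2,\bq_2)$, using the parameters in Table 2 of \cite{St23}. The second-level entries come from coarse quadrature with rounded inputs. They illustrate the formula and are not certified values of its limit.

\begin{table}[h]
\centering
\caption{Finite-level evaluations of the window variance}\label{tab}\medskip
\begin{tabular}{||l||c|c|c||}\hline\hline
$\kappa$ & $-0.5$ & $-1$ & $-1.5$\\ \hline\hline
first level & $2.20$ & $-50.6$ & $-1190$\\ \hline
second level & $\approx4.2$ & $\approx8.9$ & $\approx23$\\ \hline\hline
\end{tabular}
\end{table}

At $\kappa=-1.5$, the second level lowers the capacity estimate by about one sixth. Its effect on the variance is much larger, and it restores the correct sign.

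\section{Conclusion}

We extended the Gaussian transition curve of Wendel and Cover to every threshold, including the whole non-convex range. The window always has width of order $\sqrt n$. Its variance is given by the same lifting profiles that determine the capacity, through their last pair of parameters. The fluctuation of the margin is an explicit sum over trees, and it becomes $o(n^{-1/2})$ when the mean pattern is subtracted.

Two questions remain open. Our centering $m_n$ is defined through $\E\K_m$, and we have not shown that $m_n-\alpha_cn=o(\sqrt n)$. For centered patterns, we have not determined the true order of the fluctuations.

\end{document}
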